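# The Capacity of Sparse Associative Memories: From Willshaw to Gardner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by neural circuits in which both inputs and outputs are sparse, we determine how many random associations a layer of linear threshold neurons can store. The $n$ inputs are binary with density $p$, and the targets have density $q\to0$. We prove that the number $K$ of memories undergoes a sharp phase transition at
$$Kq\log(1/q)=n\,\phi(Kpq),\qquad \phi(\lambda)=\mathbb E\,[Z\log(Z/\lambda)],\quad Z\sim\mathrm{Poisson}(\lambda).$$
The result holds from $p=1/2$ down to the density at which empty inputs appear, and it extends to recurrent networks. When $np\gg\log(1/q)$, it proves Gardner's prediction of $0.721$ bits per synapse. This value is often regarded as the limit of sparse coding. We show that it is exceeded when a logarithmic number of units is active, as in Willshaw's model: a network can then store $0.837$ bits per synapse without any error. A local rule that sees each memory once reaches the same threshold with a vanishing fraction of errors. The proofs use large deviations, linear programming duality and the expansion of sparse random matrices.

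## 1. Introduction

A sparse neural code is usually read by another layer with sparse activity. The associations to be stored are then sparse on both sides. Here we find the storage capacity of such maps, optimized over all synaptic weights.

### 1.1. Sparse Associative Memories

Two constants have dominated this subject. The first is due to Willshaw, Buneman and Longuet-Higgins [24]. Their network has binary synapses, and its patterns have a logarithmic number of active units. It stores $\log 2\approx0.693$ bits per synapse, with a small rate of errors.

The second is due to Gardner [11], who used the replica method to compute the capacity of optimal real weights. Letting first the size of the network tend to infinity and then the density of the patterns tend to zero, she obtained $1/(2\log2)\approx0.721$ bits per synapse. The covariance form of the Hebb rule leads to the same value [23, 6]. It has become the usual benchmark for sparse memories, including Willshaw's [17, 10]. Networks of graded units can surpass their analogue of this bound, but they do so by retrieving patterns that differ from the stored ones [21].

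### 1.2. Mathematical Results

Gardner's formula for dense, unbiased patterns was proved in [22]. For patterns of logarithmic size, Gripon, Heusel, Löwe and Vermet [13] analyzed several specific learning rules. Recent work on linear associative memories [3, 12] concerns dense random embeddings.

Our starting point is the work of Baldi and Vershynin [2]. For Gaussian inputs and targets of density $q$, they proved a phase transition at $2Kq\log(K/n)=n$, and they asked for a similar result for binary inputs. For sparse binary inputs and $m$ target neurons, they obtained the sufficient condition $Kq\log(Km)\ll n$, assuming $np\gg\log(Km)$.

We find the sharp transition for binary inputs throughout the range of densities. It depends on the input density in a way that the Gaussian model does not show. To our knowledge, the optimal capacity in Willshaw's regime had not been determined before.

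Several of our tools have earlier sources. Testing the mean of the positive examples is an idea from [2]. Relative entropy was used to describe random $0/1$ polytopes in [7], and VC theory to study the interior of random polytopes in [14]. Logarithmic weights come from the Bayesian learning rules of [18, 16]. Our last correction step adapts a matching argument from coding theory [9], and we use the sorted $\ell_1$ norm much as it is used in [4].

## 2. Basic Framework and Notation

### 2.1. Neural Maps and Data

A *threshold map* $F:\mathbb R^n\to\{0,1\}^m$ consists of $m$ neurons. Each has weights $w\in\mathbb R^n$ and a threshold $\theta$, and outputs $1$ exactly when $\langle w,x\rangle>\theta$.

The memories are pairs $(x_i,y_i)\in\{0,1\}^n\times\{0,1\}^m$, $i=1,\dots,K$. All coordinates are independent. Those of $x_i$ are Bernoulli($p$), and those of $y_i$ are Bernoulli($q$). As in [2], for a given neuron we call $x_i$ *white* if its target is $1$ and *black* otherwise.

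Logarithms are natural. Throughout the paper,
$$k=np,\qquad L=\log(1/q),\qquad \Gamma=\sqrt{kL}.$$
We write $D(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. For a vector $v$, the numbers $v_1^*\ge v_2^*\ge\cdots$ are the absolute values of its entries in decreasing order. The notation $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ stays between two positive constants. Constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2. Storage and Information

The targets of one neuron have entropy $(1+o(1))KqL$ when $q\to0$. A neuron that realizes them therefore stores $KqL/(n\log2)$ bits per synapse, up to a factor $1+o(1)$.

### 2.3. Puzzle

Willshaw's binary synapses come within four percent of Gardner's value for real synapses. Yet the replica computation for synapses in $\{0,1\}$ gives only about $0.29$ bits [15]. The relation between these numbers has been discussed at length [20, 5]. One may ask whether Gardner's value is the right comparison for Willshaw's network at all.

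### 2.4. Resolution

Here is the heuristic behind our answer. A neuron has $s\approx Kq$ white points. Let $M_j$ be the number of them in which input $j$ is active, so that their mean is $(M_j/s)_{j\le n}$. The best half-space through this mean should have probability about $\exp(-\sum_jD(M_j/s\|p))$. A neuron should be able to correct about $s$ of its $K$ outputs, which is a fraction $e^{-L}$. This suggests a transition at
$$sL=\sum_{j=1}^n sD(M_j/s\|p).$$
The counts $M_j$ have mean $\lambda=sp$. In Gardner's order of limits, $\lambda$ is infinite, the counts are Gaussian, and each term has mean $1/2$. In Willshaw's regime the counts are Poisson, and the mean can be larger.

## 3. Phase Transition

**Question 3.1.** Is there a threshold map $F$ with $F(x_i)=y_i$ for all $i=1,\dots,K$?

The answer involves the function $\phi(\lambda)=\mathbb E[Z\log(Z/\lambda)]$, where $Z$ is Poisson with mean $\lambda$. We set $\phi(\infty)=1/2$. The next lemma is proved in Appendix A.

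**Lemma 3.2.**

1. The function $\phi$ is positive and continuous on $(0,\infty]$. The ratio $\phi(\lambda)/\lambda$ decreases strictly from $\infty$ to $0$. Moreover, $\phi(\lambda)>1/2$ for $1\le\lambda<\infty$.
2. Let $M\sim\mathrm{Bin}(s,p)$ and $Y=sD(M/s\|p)$. Then $\mathbb P\{Y>t\}\le2e^{-t}$. If $s\to\infty$, $p\le1/2$ and $sp\to\lambda_\infty\in(0,\infty]$, then $\mathbb EY\to\phi(\lambda_\infty)$.

**Definition 3.3 (Critical number of memories).** Let $\lambda_*$ be the solution of $\phi(\lambda_*)/\lambda_*=L/k$, and let $K_*=\lambda_*/(pq)$. Equivalently,
$$K_*\,q\log(1/q)=n\,\phi(K_*pq).$$

**Theorem 3.4 (Phase transition).** Fix $\varepsilon\in(0,1)$ and $\delta,C_0>0$. Let $n\to\infty$, with $p,q,m,K$ depending on $n$. Assume that
$$p\le\tfrac12,\quad q\to0,\quad m\le n^{C_0},\quad L\log(2m)\ll n,\quad np\ge(1+\delta)\log(n/q).\tag{3.1}$$

1. If $K\le(1-\varepsilon)K_*$, the answer to Question 3.1 is *Yes* with probability $1-o(1)$. If in addition $k/L$ has a finite or infinite limit, then $F$ can be chosen to send every binary vector within Hamming distance $c\Gamma$ of $x_i$ to $y_i$, for all $i$.
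2. If $K\ge(1+\varepsilon)K_*$, the answer is *No* with probability $1-o(1)$.

The capacity is thus $\phi(\lambda_*)/\log2$ bits per synapse. Let us look at some cases.

1. If $k\gg L$, the transition occurs at $2Kq\log(1/q)=n$. This is Gardner's value, and it agrees with the Gaussian threshold of [2].
2. If $k/L$ tends to a constant, summing the Poisson series gives the values below. The table suggests that $0.837$ is close to the maximum, but we do not use this.

| $k/L$ | 1.74 | 2.30 | 3.51 | 19.6 | $\infty$ |
|---|---|---|---|---|---|
| $\lambda_*$ | 1 | 4/3 | 2 | 10 | $\infty$ |
| bits per synapse | 0.827 | 0.837 | 0.822 | 0.735 | 0.721 |

3. The last condition in (3.1) is essentially necessary when $mq\ge1$. Suppose that $p\to0$ and $np\le(1-\delta)\log(n/q)$. Among $K\asymp n/(qL)$ inputs, the number equal to zero then tends to infinity. With probability $1-o(1)$, two of them have different targets.

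### 3.1. A reduction

By monotonicity, we may take $K=\lfloor(1\mp\varepsilon)K_*\rfloor$. Since $L\le k$, the number $\lambda_*$ is bounded away from zero. It suffices to argue along subsequences on which $k/L$ converges in $[1,\infty]$. Along such a subsequence,
$$Kpq\to\lambda_\infty\in(0,\infty],\qquad KqL/n\to\kappa\in(0,\infty).\tag{3.2}$$
By Lemma 3.2, we have $\kappa<\phi(\lambda_\infty)$ in Part 1 and $\kappa>\phi(\lambda_\infty)$ in Part 2.

Since $Kq\gg\log(2m)$, every neuron has $(1+o(1))Kq$ white points with probability $1-o(1)$. We condition on such targets from now on. For the neuron under consideration, $s$ is the number of white points, $M_j$ is the count from Section 2.4, and $\lambda=sp$. We will often use that
$$s\asymp n/L,\qquad \lambda\asymp k/L\ge1,\qquad K\gg n,\qquad k\ge(1+\delta)\log K.\tag{3.3}$$

### 3.2. Above the transition

Part 2 follows from a stronger statement, which also rules out approximate storage.

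**Theorem 3.5 (Errors above capacity).** Assume (3.1) and (3.2) with $\kappa>\phi(\lambda_\infty)$, and fix a neuron. There is $\eta>0$ such that, with probability $1-o(1)$, every half-space containing at least $(1-\eta)s$ white points contains at least $q^{-\eta}s$ black points.

We use two known results.

**Theorem 3.6 (Feige [8]).** If $X_1,\dots,X_N$ are independent, have mean zero and satisfy $X_j\le\Delta$, then $\mathbb P\{\sum_jX_j\ge-\Delta\}\ge1/13$.

This is Theorem 1 of [8] applied to the nonnegative variables $1-X_j/\Delta$. The case $\Delta=0$ is trivial.

**Theorem 3.7 (Vapnik–Chervonenkis; see [1]).** Take $N\ge n$ independent points from any distribution on $\mathbb R^n$. With probability at least $1-4(2eN/(n+1))^{n+1}e^{-Nu/16}$, every half-space of measure at least $u$ contains at least $Nu/2$ of the points.

For sparse inputs, a few very large weights can make the half-space through the mean of the white points much smaller than Section 2.4 suggests. We will first discard the white points that meet those weights.

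*Proof of Theorem 3.5.* Let $P$ be the law of one input.

**Step 1. Typical white points.** For sufficiently small constants $\eta,c_1>0$, the following two properties hold with probability $1-o(1)$.

(a) The mean $a$ of any set of at least $(1-2\eta)s$ white points satisfies $\sum_jD(a_j\|p)\le(1-3c_1)L$.

(b) Every set $T$ of $t\geq 1$ coordinates satisfies $\sum_{j\in T}M_j\le6t\lambda+3t\log(en/t)$.

To prove (a), fix the set $I$. The variables $|I|D(a_j\|p)$ are independent. By Lemma 3.2 they are uniformly sub-exponential, and their mean is as close to $\phi(\lambda_\infty)$ as we wish when $\eta$ is small and $n$ is large. By Bernstein's inequality, their sum exceeds its mean by $\eta n$ with probability at most $e^{-cn}$. There are only $2^s=e^{o(n)}$ sets $I$. Since $n/s=(1+o(1))L/\kappa$ and $\phi(\lambda_\infty)<\kappa$, property (a) follows.

For (b), a binomial variable exceeds any $u\ge6\cdot(\text{its mean})$ with probability at most $2^{-u}$. The total failure probability is therefore at most $\sum_t\binom nt(en/t)^{-2t}=o(1)$.

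Assume (a) and (b). Let $H$ be a half-space with inner normal $w$ that contains at least $(1-\eta)s$ white points. We will show that $P(H)\ge e^{-(1-c_1)L}$.

**Step 2. The largest weights.** We construct a set $I$ of at least $(1-2\eta)s$ white points in $H$, a set $T$ of coordinates, and an event $\mathcal E$ that depends only on $(x(j))_{j\in T}$. Writing $a$ for the mean of $I$ and $\Delta_j=\max_{b\in\{0,1\}}w_j(b-a_j)$, they will satisfy
$$P(\mathcal E)\ge\frac1{4L},\qquad \sum_{j\in T}w_j(x(j)-a_j)\ge\Delta:=\max_{j\notin T}\Delta_j\quad\text{on }\mathcal E.\tag{3.4}$$

If $p\ge1/L$, let $I$ consist of all white points in $H$. Let $T$ consist of one coordinate with the largest $\Delta_j$, and let $\mathcal E$ be the event that this coordinate takes its maximizing value.

If $p<1/L$, let $T_0$ consist of the $t=\lceil1/(pL)\rceil$ coordinates with the largest weights, and let $\tau$ be the smallest of these weights. Let $I$ consist of the white points in $H$ that vanish on $T_0$. By (b) and (3.3), the number of points discarded is at most
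$$\frac C{pL}\big(\lambda+\log(ekL)\big)=O\Big(\frac{s\log L}L\Big)=o(s).$$
Note that $a$ vanishes on $T_0$. Require $x$ to have exactly one active coordinate in $T_0$ if $\tau>0$, and none otherwise. This has probability at least $1/(2L)$ and contributes at least $\tau_+$ to the sum in (3.4).

Outside $T_0$, every coordinate with $w_j\ge0$ has $\Delta_j\le\tau_+$. If there are coordinates outside $T_0$ with $w_j<0$, take one with the largest $\Delta_j$ and require also that $x(j)=0$. This has probability at least $1/2$ and contributes $\Delta_j$. Let $T$ be $T_0$ together with this coordinate, if it exists. Then (3.4) holds.

**Step 3. Change of measure.** On the coordinates outside $T$, let $Q$ be the product of the Bernoulli($a_j$) laws. By Theorem 3.6, the event
$$\mathcal F=\Big\{\sum_{j\notin T}w_j(x(j)-a_j)\ge-\Delta\Big\}$$
has $Q(\mathcal F)\ge1/13$.

Let $\ell=\log(dQ/dP)$. By (a), $\mathbb E_Q\ell\le(1-3c_1)L$. By (b) with $t=1$, the density of each coordinate is at most $C(1+\log(en)/\lambda)\le CL$. On the interval $0\le u\le CL$ we have
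$$u\log^2u\le C'(\log L)(u\log u-u+1).$$
Integrating against $P$ and summing over the coordinates gives $\mathrm{Var}_Q(\ell)\le C'(\log L)\,\mathbb E_Q\ell=o(L^2)$. By Chebyshev's inequality,
$$P(\mathcal F)\ge e^{-(1-2c_1)L}\,Q\big(\mathcal F\cap\{\ell\le(1-2c_1)L\}\big)\ge\tfrac1{14}e^{-(1-2c_1)L}.$$

**Step 4. The black points.** On $\mathcal E\cap\mathcal F$ we have $\langle w,x\rangle\ge\langle w,a\rangle$. Since $a\in H$, it follows that $x\in H$. The two events are independent, so $P(H)\ge u:=e^{-(1-c_1)L}$ for large $n$.

Apply Theorem 3.7 to the $N=(1+o(1))se^L$ black points. Its failure probability is $o(1)$, because $Nu\gg nL\ge n\log(N/n)$. Thus every such $H$ contains at least $se^{c_1L}/3$ black points. Decreasing $\eta$ if necessary completes the proof. ∎

## 4. Learning with a Local Rule

Let $[v]_B$ denote $v$ truncated to $[-B,B]$. We consider the weights
$$w_j=\Big[\log\frac{M_j}\lambda\Big]_B\ \text{ if }\lambda_\infty<\infty,\qquad w_j=\Big[\frac{M_j-\lambda}{\sqrt{\lambda(1-p)}}\Big]_B\ \text{ if }\lambda_\infty=\infty.\tag{4.1}$$
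Each synapse only has to count how often its input and the target were active together. We first give an informal statement.

**Theorem 4.1 (Informal).** At any fixed fraction of the capacity smaller than one, the rule (4.1) makes $o(Kq)$ errors per neuron after a single presentation of the memories.

By Theorem 3.5, no weights achieve this above capacity. For the formal statement, put
$$\sigma_i=\begin{cases}1,&x_i\text{ white},\\-1,&x_i\text{ black},\end{cases}\qquad z_i=x_i-p\mathbf 1,\qquad \omega_t=\sqrt{k\log(eK/t)}.$$
The *margin* of $x_i$ is $\rho_i=\sigma_i(\langle w,x_i\rangle-\theta)$.

**Theorem 4.2 (Formal).** Assume (3.1) and (3.2) with $\kappa<\phi(\lambda_\infty)$, and fix a neuron. There are constants $B,C_1\ge1$ and $\gamma\in(0,1)$, and a threshold $\theta=O(k)$, with the following property. For every fixed $\eta>0$, with probability $1-o(1/m)$, the *deficits* $d_i=(\gamma\Gamma-\rho_i)_+$ of the rule (4.1) satisfy
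$$d_t^*=0\ \text{ for }t>\eta s,\qquad d_t^*\le C_1\omega_t\ \text{ for all }t.$$

*Proof.* We may assume that $\eta$ is small.

**Step 1. The signal.** Let $h_i=\langle w,z_i\rangle$. For a black point, $\mathbb Eh_i=0$. For a white point, symmetry gives
$$\mathbb Eh_i=\mu:=\frac ns\,\mathbb E[w_1(M_1-\lambda)],\qquad |\mu|\le\frac{Bn\sqrt\lambda}s=O(\Gamma).$$
We take $\theta=p\sum_jw_j+\mu-2\gamma\Gamma$. A white point then has positive deficit only if $h_i<\mu-\gamma\Gamma$. A black point has positive deficit only if $h_i>\mu-3\gamma\Gamma$.

**Step 2. The black points.** Put $\beta=1$ if $\lambda_\infty<\infty$, and $\beta=(\lambda(1-p))^{-1/2}$ otherwise. In both cases $\beta\Gamma\asymp L$. Define
$$\Lambda(v)=\log(1-p+pe^v)-pv,\qquad G=\mathbb E\big[\beta w_1(M_1-\lambda)-s\Lambda(\beta w_1)\big].$$

If $\lambda_\infty<\infty$, then $G\to\mathbb E[Zv-\lambda_\infty(e^v-1)]$, where $Z$ is Poisson($\lambda_\infty$) and $v=[\log(Z/\lambda_\infty)]_B$. If $\lambda_\infty=\infty$, then $G\to\mathbb E[g[g]_B-[g]_B^2/2]$, where $g$ is standard normal. In both cases the limit increases to $\phi(\lambda_\infty)$ as $B\to\infty$. Fix $B$ for which it exceeds $\kappa$.

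The variables $s\Lambda(\beta w_j)$ are independent and bounded. By Hoeffding's inequality, for some $c_1>0$ and with probability $1-e^{-cn}$,
$$\beta\mu-\sum_j\Lambda(\beta w_j)\ge(1+2c_1)L.$$
Condition on white points for which this holds, and choose $\gamma$ so that $3\gamma\beta\Gamma\le c_1L$. By Chernoff's bound, each black point independently has positive deficit with probability at most $e^{-(1+c_1)L}$. With $t=\lceil\eta s/2\rceil$, the probability that at least $t$ of them do is at most
$$\big(eKe^{-(1+c_1)L}/t\big)^t\le e^{-cn}.$$

**Step 3. Bounding the noise.** Fix a set $I$ of $t$ points and signs $\epsilon_i$. We claim that, for $A>0$, $0<v\le2k$ and $tv\le n$,
$$\mathbb P\Big\{\sum_{i\in I}\epsilon_i(h_i-\mathbb Eh_i)>At\sqrt{kv}\Big\}\le\exp\big(-c\min(A,A^2)\,tv\big),\tag{4.2}$$
where $c$ depends only on $B$.

Write $\sum_{i\in I}\epsilon_ih_i=\sum_jw_jR_j$, where $R_j=\sum_{i\in I}\epsilon_iz_i(j)$. The $n$ terms are independent, since the $j$th depends only on coordinate $j$ of the inputs. Suppose that $0<b\le1$ and $b^2tp\le1$. Then $\mathbb E\cosh(bR_j)\le e^{b^2tp}\le1+2b^2tp$. Using $e^y-1-y\le2(\cosh y-1)$ and $|w_j|\le B$, we obtain
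$$\mathbb E\exp\Big(\frac bB\,(w_jR_j-\mathbb Ew_jR_j)\Big)\le e^{4b^2tp}.$$
Markov's inequality with $b=\min(A/(8B),1/2)\sqrt{v/k}$ gives (4.2).

**Step 4. Union bound.** Apply (4.2) to all sets of $t=\lceil\eta s/2\rceil$ white points, with $\epsilon_i=-1$, $v=L$ and $A=\gamma$. Except with probability $2^se^{-cn}$, fewer than $t$ white points have positive deficit. Together with Step 2, this proves the first assertion.

For $t\le\eta s$, apply (4.2) with $v=\log(eK/t)$. There are at most $e^{2tv}$ choices of the set and the signs, and $tv\ge\log K$. Take $A$ large in terms of $B$ and $C_0$. Then, with probability $1-o(1/m)$, for every such $t$ fewer than $t$ points have $|h_i-\mathbb Eh_i|>A\omega_t$. Finally, $d_i\le|h_i-\mathbb Eh_i|+C\Gamma$, and $\Gamma\le\omega_t$ in this range. ∎

The logarithm in (4.1) is what produces the gain. For weights that are affine functions of $M_j$, the best limiting value of $G$ is $\lambda[(\lambda+1)\log(1+1/\lambda)-1]$, which is smaller than $1/2$.

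## 5. Correcting the Remaining Errors

We need two properties of the inputs. They do not involve the targets, so they serve all neurons at once. Both assume (3.1) and (3.2), and both are proved in Appendix B. Let $S_i$ be the support of $x_i$, and let
$$t_0=\frac{\Gamma}{kp}\asymp s\lambda^{-3/2}.$$

**Lemma 5.1 (Small overlaps).** There is $c_\delta>0$, and for every $\alpha>0$ there is $\eta_\alpha>0$, such that the following holds with probability $1-o(1)$. Every $|S_i|$ is at least $c_\delta k$, and
$$\sum_{i\in I}|S_i|-\Big|\bigcup_{i\in I}S_i\Big|\le\alpha\Gamma|I|\qquad\text{whenever }|I|\le\eta_\alpha t_0.\tag{5.1}$$

**Lemma 5.2 (An $\ell_1$ lower bound).** There is $c_0>0$, and for every $\zeta>0$ there is $C_2$, such that the following holds with probability at least $1-\zeta$. For all $\nu\in\mathbb R^K$ and all $b\in[0,1]^K$ with $p\|b\|_2^2\le1$,
$$\Big\|\sum_i\nu_iz_i\Big\|_1\ge\sum_{t=1}^K(c_0kb_t-C_2\omega_t)\,\nu_t^*.$$

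*Proof of Part 1 of Theorem 3.4.* Fix $\zeta>0$ and a neuron. Start with the weights of Theorem 4.2. We work on the events of that theorem and of the two lemmas, with $\alpha$ and $\eta$ chosen below.

**Step 1. Reducing the number of errors.** We first obtain weights bounded by $B+1$ and a threshold $\theta=O(k)$ for which the set
$$V=\{i:\rho_i<\gamma\Gamma/2\}$$
has size at most $\eta_\alpha t_0/2$. If $\lambda_\infty<\infty$, then $t_0\asymp s$, and Theorem 4.2 with a small $\eta$ already gives this.

Suppose that $\lambda_\infty=\infty$. Adding $u\in[-1,1]^n$ to the weights and $p\sum_ju_j$ to the threshold changes $\rho_i$ to $\rho_i+\sigma_i\langle u,z_i\rangle$. Let $(u,\nu)\in[-1,1]^n\times[0,1]^K$ be a saddle point of
$$\sum_i\nu_i\big(\gamma\Gamma/2-\rho_i-\sigma_i\langle u,z_i\rangle\big),$$
where $u$ minimizes and $\nu$ maximizes. The value is nonnegative, and $\nu_i=1$ whenever the new margin of $x_i$ is below $\gamma\Gamma/2$. Since $u$ is a minimizer,
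$$\Big\|\sum_i\nu_i\sigma_iz_i\Big\|_1\le\sum_i\nu_i(\gamma\Gamma/2-\rho_i)\le\sum_t(d_t^*-\gamma\Gamma/2)\,\nu_t^*.$$

This remains true if the left side is multiplied by $\vartheta=\min(1,\gamma/(4C_2))$. Lemma 5.2 then gives, for every admissible $b$,
$$\vartheta c_0k\sum_tb_t\nu_t^*\le\sum_t\big(d_t^*+\vartheta C_2\omega_t-\gamma\Gamma/2\big)\nu_t^*\le(C_1+C_2)\sum_{t\le\eta s}\omega_t\nu_t^*.\tag{5.2}$$
In the last step we used that $d_t^*=0$ and $\omega_t\le2\Gamma$ for $t>\eta s$.

Let $t_1=\lceil s/\lambda^2\rceil$, and suppose that $\nu_{t_1}^*=1$. Since $\sum_{t\le t_1}\omega_t\le2t_1\omega_{t_1}$, the right side of (5.2) is at most $2(C_1+C_2)\sum_{t\le\eta s}\omega_{\max(t,t_1)}\nu_t^*$. Choose
$$b_t=\frac Ak\,\omega_{\max(t,t_1)}\,\mathbf 1_{\{t\le\eta s\}},\qquad A=\frac{3(C_1+C_2)}{\vartheta c_0}.$$
This vector is admissible for small $\eta$ and large $n$. Indeed, $A$ does not depend on $\eta$, and
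$$\|b\|_\infty^2\le A^2\,\frac{L+2\log\lambda+2}k\to0,\qquad p\|b\|_2^2\le3A^2\eta\,\frac{sL}n\le1.$$
It violates (5.2). Hence $\nu^*_{t_1}<1$, and the new weights have $|V|\le s/\lambda^2=o(t_0)$.

**Step 2. Isolating the errors.** If $V$ is empty, all margins are already at least $\gamma\Gamma/2$. Otherwise, start with $I=V$. As long as some $i\notin I$ has more than $2\alpha\Gamma$ elements of $S_i$ in $\bigcup_{l\in I}S_l$, add it to $I$.

Each addition increases the left side of (5.1) by more than $2\alpha\Gamma$. After $|V|$ additions, (5.1) would fail for a set of size $2|V|$. So the process stops with $|I|<2|V|\le\eta_\alpha t_0$.

**Step 3. Private synapses.** Choose a constant $B'\ge B+1$ with $B'c_\delta k/2\ge|\theta|+k$. It does not depend on $\alpha$, $\eta$ or $\zeta$, so we may set $\alpha=\min(c_\delta/5,\gamma/(16B'))$.

By (5.1) and Hall's theorem, there are disjoint sets $S_i'\subset S_i$, $i\in I$, with $|S_i'|=|S_i|-\lceil\alpha\Gamma\rceil$. Reset the weights on $S_i'$ to $\sigma_iB'$. For $i\in I$, the margin is now at least
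$$B'\big(|S_i|-2\lceil\alpha\Gamma\rceil\big)-|\theta|\ge k\ge\Gamma.$$
For $i\notin I$, at most $2\alpha\Gamma$ weights on $S_i$ have changed, each by at most $2B'$. Its margin is therefore at least $\gamma\Gamma/4$.

**Step 4. Union bound.** Theorem 4.2 holds for all $m$ neurons with probability $1-o(1)$. Thus, with probability at least $1-\zeta-o(1)$, every neuron has weights bounded by $B'$ and margins at least $\gamma\Gamma/4$. Flipping fewer than $\gamma\Gamma/(4B')$ input bits changes no output. Since $\zeta$ is arbitrary, the proof is complete. ∎

## 6. Recurrent Networks

We now turn to Gardner's original setting. A *recurrent network* is a threshold map $F:\{0,1\}^n\to\{0,1\}^n$ in which no neuron has a synapse onto itself. It stores $x_i$ if $F(x_i)=x_i$. Here $q=p$.

**Theorem 6.1.** Fix $\varepsilon\in(0,1)$ and $\delta>0$. Let $p\to0$ with $np\ge(2+\delta)\log n$. With probability $1-o(1)$, the patterns $x_1,\dots,x_K$ can all be stored if $K\le(1-\varepsilon)K_*$, and cannot if $K\ge(1+\varepsilon)K_*$. In particular:

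1. If $np\gg\log n$, then
$$K_*=(1+o(1))\,\frac n{2p\log(1/p)}.$$
2. If $np=r\log n$ with $r>2$ fixed, and $\lambda$ solves $\lambda/\phi(\lambda)=r$, then
$$K_*=(1+o(1))\,\frac{\lambda\,n^2}{r^2\log^2n}.$$
This is larger than the expression in Part 1 by the factor $2\phi(\lambda)>1$. Below capacity, the network can be chosen to correct any $c\log n$ flipped bits of any memory in one step.

For $\lambda=4/3$ we have $\phi(\lambda)=0.5802\ldots$ and $r=2.298\ldots$ The network then stores $0.837$ bits per synapse, sixteen percent more than Gardner's value.

*Proof.* Neuron $j$ has targets $x_i(j)$, which are independent of its $n-1$ inputs. Condition (3.1) holds with $m=n$. Theorem 3.5 gives the negative statement, and Theorem 4.2 applies to all $n$ neurons by a union bound.

It remains to obtain Lemmas 5.1 and 5.2 simultaneously for the $n$ arrays obtained by deleting one coordinate. Apply them to the full array. A deletion reduces each $|S_i|$ by at most one, and it does not increase the left side of (5.1). It reduces $\|\sum_i\nu_iz_i\|_1$ by at most $\|\nu\|_1\le\sum_t\omega_t\nu_t^*$. So only the constants change, and Section 5 applies.

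The formulas follow from Definition 3.3. In Part 2 we have $\phi(\lambda)/\lambda<1/2<\phi(1)$. By Lemma 3.2, this gives $\lambda>1$ and hence $\phi(\lambda)>1/2$. ∎

The restriction on $r$ cannot be lowered. If $0<r<2$ and $K\ge n^{r+\delta}$, then with probability $1-o(1)$ the patterns include both zero and a pattern with one active neuron. That neuron receives the same input in both cases. The information per synapse therefore tends to zero.

## 7. Further Results: Binary Synapses

The correction in Section 5 also works with discrete weights. We illustrate this in Willshaw's setting, where every input is a uniformly random subset of exactly $k$ coordinates and $w\in\{0,1\}^n$. Put $p=k/n$, and define
$$\psi(\lambda)=\lambda\sup_{t\ge1}D(G_{t-1}\|G_t),\qquad G_t=\mathbb P\{Z\ge t\},\quad Z\sim\mathrm{Poisson}(\lambda).$$

**Theorem 7.1 (Binary synapses).** Consider one neuron in this model. Assume that $1\ll k\ll n$, $Kpq\to\lambda\in(0,\infty)$ and $KqL/n\to\kappa\in(0,\infty)$. With probability $1-o(1)$, some binary weights and threshold realize all the memories if $\kappa<\psi(\lambda)$, and none do if $\kappa>\psi(\lambda)$.

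The proof is given in Appendix C. The term $t=1$ corresponds to Willshaw's rule. At $\lambda=\log2$ it gives $D(1\|1/2)=\log2$. For $t\ge2$,
$$D(G_{t-1}\|G_t)\le G_{t-1}\log(1+t/\lambda)<0.68,$$
using $G_1=1/2$ for $t=2$ and $G_{t-1}\le\lambda^{t-1}/(t-1)!$ for $t\ge3$. Hence $\psi(\log2)=\log^22$. At Willshaw's operating point, his $0.693$ bits per synapse is therefore the exact capacity of binary synapses, and it can be approached with no errors.

## 8. Conclusion and Open Problems

The capacity of a sparse neural map is governed by the mean number of memories that activate both sides of a synapse. Gardner's formula is the limit in which this number is infinite. More information can be stored when it is close to one.

### 8.1. Symmetric Weights

The logarithmic rule is symmetric when the common value $Kp^2$ is used for $\lambda$, but our corrections treat each neuron separately. We do not know whether Theorem 6.1 holds with symmetric weights.

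### 8.2. Finite Networks and Noisy Cues

Our results are asymptotic and require $q\to0$. It would be useful to know the width of the transition, and the capacity when a prescribed fraction of each cue is corrupted.

## Appendix A. The function $\phi$: Proof of Lemma 3.2

The tail bound in Part 2 is Chernoff's bound applied on both sides of the mean. It makes the variables $Y$ uniformly integrable.

If $\lambda_\infty<\infty$, then $M$ converges in law to a Poisson variable $Z$. Hence $Y$ converges to $Z\log(Z/\lambda_\infty)-Z+\lambda_\infty$, whose mean is $\phi(\lambda_\infty)$. If $\lambda_\infty=\infty$, the central limit theorem and Taylor's formula show that $Y$ converges in law to $g^2/2$. This proves Part 2.

The same argument applied to the nonnegative variable $Z\log(Z/\lambda)-Z+\lambda$ shows that $\phi$ is positive and continuous on $(0,\infty]$.

Let $J(\lambda)=\phi(\lambda)/\lambda=\mathbb E\log(Z+1)-\log\lambda$. Then $J(0+)=\infty$ and $J(\infty)=0$. Using $\log(1+1/x)<1/x-1/(2x(x+1))$, we obtain
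$$J'(\lambda)=\mathbb E\log\frac{Z+2}{Z+1}-\frac1\lambda<-\frac{1+(\lambda-1)e^{-\lambda}}{2\lambda^2}.$$
The right side is negative for all $\lambda>0$, and at most $-1/(2\lambda^2)$ for $\lambda\ge1$. Integrating from $\lambda$ to $\infty$ gives $J(\lambda)>1/(2\lambda)$ in that range. ∎

## Appendix B. Sparse Random Inputs

*Proof of Lemma 5.1.* Chernoff's bound gives $\mathbb P\{|S_i|\le ck\}\le\exp(-k(1-c\log(e/c)))$ for $0<c<1$. Since $k\ge(1+\delta)\log K$, a union bound proves the first assertion for small $c=c_\delta$.

Fix $I$ of size $t\le\eta_\alpha t_0$, and let $v=\log(t_0/t)$. The left side of (5.1) equals $\sum_j(N_j-1)_+$, where the $N_j$ are independent $\mathrm{Bin}(t,p)$ variables. Since $tpe^v=\Gamma/k\le1$,
$$\mathbb Ee^{v(N_j-1)_+}\le1+\sum_{l\ge2}\frac{(tp)^le^{v(l-1)}}{l!}\le1+(tp)^2e^v=1+\frac{t\Gamma}n.$$
The probability that (5.1) fails for some set of size $t$ is thus at most
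$$\exp\big(t\,[\log(eK/t_0)+v+\Gamma-\alpha v\Gamma]\big).$$
We have $K/t_0\asymp e^L\lambda^{3/2}$ and $\Gamma\asymp L\sqrt\lambda$, so $\log(eK/t_0)=O(\Gamma)$. Also $v\ge\log(1/\eta_\alpha)$. For small $\eta_\alpha$ the bound is at most $e^{-t\Gamma}$, and its sum over $t\ge1$ is $o(1)$. ∎

*Proof of Lemma 5.2.* The vectors $\xi_j=(z_i(j))_{i\le K}$ are independent and identically distributed, and $\|\sum_i\nu_iz_i\|_1=\sum_j|\langle\nu,\xi_j\rangle|$.

**Step 1. The expectation.** Permute the entries of $b$ and change their signs so that $b_i\nu_i\ge0$ for all $i$ and $\langle b,\nu\rangle$ equals the original sum $\sum_tb_t\nu_t^*$. Let $R=\langle b,\xi_1\rangle$, and let $R^{(i)}$ be this sum without its $i$th term. Since $p\|b\|_2^2\le1$, we have $\mathbb P\{|R^{(i)}|\le2\}\ge3/4$. Therefore
$$\begin{aligned}\mathbb E|\langle\nu,\xi_1\rangle|&\ge\mathbb E[\langle\nu,\xi_1\rangle\tanh R]\\&=p(1-p)\sum_i\nu_i\,\mathbb E\big[\tanh(R^{(i)}+(1-p)b_i)-\tanh(R^{(i)}-pb_i)\big]\\&\ge\tfrac38\tanh'(3)\,p\,\langle b,\nu\rangle.\end{aligned}$$
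Summing over $j$ gives the first term of the lemma, with $c_0=\frac38\tanh'(3)$.

**Step 2. Uniform deviation.** Let $U\ge0$ be the supremum of
$$\sum_j\big(\mathbb E|\langle\nu,\xi_j\rangle|-|\langle\nu,\xi_j\rangle|\big)$$
over all $\nu$ with $\sum_t\omega_t\nu_t^*\le1$. By symmetrization and contraction [19, Chapters 4 and 6],
$$\mathbb EU\le2\,\mathbb E\max_t\frac{X_t^*}{\omega_t},\qquad X=\sum_j\epsilon_j\xi_j,$$
where the $\epsilon_j$ are independent random signs.

Given the signs, the entries of $X$ are independent and satisfy $\mathbb Ee^{uX_i}\le e^{u^2k}$ for $|u|\le1$. Put $v=\log(eK/t)\le2k$ and $u=\sqrt{v/(2k)}$. For all sufficiently large $A$,
$$\mathbb P\{X_t^*>A\omega_t\}\le\binom Kt\big(2e^{v/2-Av/\sqrt2}\big)^t\le e^{-At/2}.$$
Summing over $t$ and integrating in $A$ gives $\mathbb EU\le C$. By Markov's inequality, $U\le C_2:=C/\zeta$ with probability at least $1-\zeta$. The lemma follows by homogeneity. ∎

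## Appendix C. Proof of Theorem 7.1

Here $L/k\to\kappa/\lambda$ and $s\asymp1/p$. Any two distinct counts $M_j$ converge in law to independent Poisson($\lambda$) variables. Their empirical distribution therefore converges in probability to the Poisson law.

**Step 1. Approximate storage.** Suppose that $\kappa<\psi(\lambda)$. Choose $l$ with $\lambda D(G_{l-1}\|G_l)>\kappa$, and let $w$ be the indicator of $A=\{j:M_j\ge l\}$. Then $|A|/n\to G_l$ in probability.

A white point adds one to the count of each of its own coordinates. By a second moment computation, it has $|S_i\cap A|/k\to G_{l-1}$ in probability. Set $\theta=(G_{l-1}-2\gamma)k$. By Hoeffding's bound for sampling without replacement, a black point has margin below $\gamma k$ with probability at most
$$\exp\big(-kD(G_{l-1}-3\gamma\|G_l)+o(k)\big)=o(q)$$
if $\gamma$ is small. Thus, with probability $1-o(1)$, only $o(s)$ points have margin below $\gamma k$.

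**Step 2. Correction.** Reveal the elements of $t$ inputs one at a time. Each falls in an earlier support with conditional probability at most $2tp$. The probability that some $t$ inputs have more than $\alpha kt$ such repetitions is at most
$$(eK/t)^t\,2^{kt}(2tp)^{\alpha kt}.$$
Since $\log(Kp)=O(k)$, this is at most $e^{-kt}$ whenever $tp$ is below a small constant depending on $\alpha$.

So (5.1) holds with $k$ in place of $\Gamma$ and $1/p$ in place of $t_0$. Take $\alpha=\gamma/3$ and construct the sets $I$ and $S_i'$ as in Section 5. Set the weights on $S_i'$ to $1$ for white points and to $0$ for black points. Points outside $I$ lose at most $2\alpha k$ of their margin. Inside $I$, white points have $\langle w,x_i\rangle\ge k-\lceil\alpha k\rceil>\theta$, and black points have $\langle w,x_i\rangle\le\lceil\alpha k\rceil<\theta$.

**Step 3. The converse.** Suppose that $\kappa>\psi(\lambda)$. Except with arbitrarily small probability, $\sum_jM_j^2\le Cn$. Let the indicator of a set $A$ fire on all white points, and put
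$$g=|A|/n,\qquad a=\frac1{sk}\sum_{j\in A}M_j,\qquad l=\lfloor ak\rfloor.$$
Some white point has at most $l$ elements in $A$. Hence the neuron fires on every $k$-set $S$ with $|S\cap A|\ge l$. We claim that, uniformly in $A$,
$$\mathbb P\{|S\cap A|\ge l\}\ge\exp\big(-k\psi(\lambda)/\lambda-o(k)\big).\tag{C.1}$$
It suffices to check this along sequences with $(g,a)\to(g_0,a_0)$.

If $g_0=1$, then $\mathbb P\{S\subset A\}=e^{-o(k)}$. If $g_0=0$, the Cauchy–Schwarz inequality gives $a\le C\sqrt g$. The probability is then at least $\binom{|A|}l/\binom nl\ge(g/e)^l=e^{-o(k)}$.

Suppose that $0<g_0<1$. By Stirling's formula, the probability is $e^{-o(k)}$ if $a_0\le g_0$, and $\exp(-kD(a_0\|g_0)+o(k))$ otherwise. Among sets of a given size, $a$ is largest when $A$ collects the largest counts. So $(g_0,a_0)$ lies on or below the polygonal line through $(1,1)$ and the points $(G_t,G_{t-1})$, $t\ge1$. The function $D(a\|g)$ is jointly convex, and increasing in $a$ for $a\ge g$. Hence $D(a_0\|g_0)\le\psi(\lambda)/\lambda$ when $a_0>g_0$. This proves (C.1).

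The right side of (C.1) is at least $e^{-(1-c)L}$ for some $c>0$. By Theorem 3.7, with probability $1-o(1)$ every such neuron fires on a black point. ∎
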